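# The Price of Misordering a Thin Chain of Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-thin chain, in the sense of Huang and Guestrin, builds a ranking of $n$ items by inserting leaf sets of $k$ items one after another. Their experiments suggest that the leaf sets are easier to learn than their order, and that the order may matter little. We determine how much it can matter, for fixed $k$ and data drawn from a $k$-thin chain. The loss of a structure is the Kullback–Leibler divergence to the best model with that structure. With the correct leaf sets, every order loses at most $\frac12 n\log n+O(n)$, which is half of the trivial bound, and this is sharp. If the fitted chain may use any leaf sets of size at most $k$, the sharp constant is $1-\frac1{2k}$. We then show that low-order marginals cannot avoid this loss. For $r\le k/2$, choosing the order from the exact $r$th-order marginals is no better, in the worst case and to leading order, than choosing it blindly. For every $r<k$, the sharp constant among chains with uniform $r$th-order marginals is $\min\{\frac12,1-\frac rk\}$. Finally, for $k=1$, marginals of any fixed order, given with adversarial error $n^{-C}$ for any fixed $C$, leave a worst-case loss of $\Omega(n\log n)$.

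## 1. Introduction

Riffled independence describes rankings that are formed by ranking disjoint sets of items independently and then interleaving them. Huang and Guestrin [2010] apply it recursively to obtain hierarchical models. Among these they single out the *$k$-thin chains*, which have polynomially many parameters for fixed $k$. The structure of such a chain consists of a partition of the items into leaf sets and an order in which these sets are inserted. They learn both from mutual informations among triplets of items.

In their simulations the leaf sets are recovered from far fewer samples than the order. They conjecture (Section 11.1) that, once the leaf sets are right, log-likelihood is sometimes not very sensitive to the rest of the hierarchy. This raises two questions. How much likelihood can a wrong order cost? And how much of this cost can low-order statistics save?

In this paper we answer the worst-case form of the first question, and give limits for the second. A structure can never cost more than $\log n!\sim n\log n$ nats per ranking. We find that the correct leaf sets alone halve this bound. We also find that for $k\ge6$, the exact third-order marginals give no further improvement to leading order.

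The main results are organized as follows. Throughout, $k$ is fixed.

- Section 2 expresses the loss of a structure through entropies of relative ranks.
- Section 3 shows that the worst-case loss of an order which moves each leaf set by at most $D$ steps is $\frac n2\log D+O(n)$ (Theorem 5). Both the chain assumption and the leaf sets are needed, as the following sharp constants show.

| True model | Fitted model | Worst-case loss divided by $n\log n$ |
|---|---|---|
| $k$-thin chain | chain with the same leaf sets | $1/2$ |
| $k$-thin chain | chain with any leaf sets of size $\le k$ | $1-1/(2k)$ |
| any hierarchy with singleton leaves | chain with the same leaf sets | $1$ |

- Section 4 constructs, for $r<k$, chains whose $r$th-order marginals are exactly uniform and on which a random order loses $(\min\{\frac12,1-\frac rk\}-o(1))\,n\log n$. The constant is optimal (Theorem 12). This gives the minimax loss of choosing an order from $r$th-order marginals when $r\le k/2$.
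- Section 5 treats $k=1$. For every fixed order of marginals and every fixed inverse polynomial accuracy, the worst-case loss remains $\Omega(n\log n)$ (Theorem 14).

Section 6 discusses earlier work. The two longest proofs are in the Appendix.

## 2. Thin chains and their codes

A ranking $\sigma$ gives item $i$ the rank $\sigma(i)\in[n]=\{1,\dots,n\}$, with rank 1 at the top. For a set of items $S\ni i$, the *relative rank* of $i$ in $S$ is
$$R_i(S)=|\{j\in S:\sigma(j)\le\sigma(i)\}|.$$
The *$r$th-order marginals* of a distribution are the laws of $(\sigma(i_1),\dots,\sigma(i_r))$ for distinct items $i_1,\dots,i_r$.

Logarithms are natural and $H$ denotes entropy. Implied constants may depend on fixed parameters such as $k$ and $r$, but not on $n$, $D$ or the chain. A quantity is *negligible* if it is $n^{-\omega(1)}$.

Let $n=km$, and partition the items into leaf sets $A_1,\dots,A_m$ of size $k$. An *order* is a permutation $\pi$ of $[m]$, where $\pi(t)$ is the time at which $A_t$ is inserted. Put
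$$S_t^\pi=\bigcup_{s:\,\pi(s)\le\pi(t)}A_s,\qquad W_t^\pi=\big(R_i(S_t^\pi)\big)_{i\in A_t}.$$
We call $W_t^\pi$ the *code* of $A_t$. It consists of an *interleaving*, which is the $k$-set of ranks that it uses, and the *leaf ranking* of $A_t$. For each $\pi$, the map $\sigma\mapsto(W_t^\pi)_t$ is a bijection onto a product set.

**Definition 1** (Thin chains and loss). A distribution is a *$k$-thin chain with order $\pi$* if these $m$ interleavings and $m$ leaf rankings are mutually independent. The *loss* of $\pi$ on a distribution $h$ is
$$\mathcal L(h,\pi)=\min_g D_{KL}(h\,\|\,g),$$
where $g$ ranges over the chains with the given leaf sets and order $\pi$.

The loss is the excess log-loss that remains with unlimited data for parameter fitting. The minimizer is the product of the corresponding marginals of $h$. A leaf ranking has entropy at most $\log k!$, so
$$0\le\mathcal L(h,\pi)-\Big(\sum_tH(W_t^\pi)-H(h)\Big)\le n\log k.\tag{1}$$
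The definition and (1) apply equally to fitted chains whose leaf sets have size at most $k$. The uniform distribution is a chain for every structure, and therefore
$$\mathcal L(h,\pi)\le\log n!-H(h).\tag{2}$$

Unless stated otherwise, $h$ is a $k$-thin chain whose true order is the identity. We write $U_t=A_1\cup\dots\cup A_t$, with $U_0=\emptyset$. The true codes are $V_t=(v_i)_{i\in A_t}$, where $v_i=R_i(U_t)$. They are independent, so $H(h)=\sum_tH(V_t)$.

**Example 2** (Zones). As a running example, divide the ranking into $k$ consecutive zones. Each leaf set sends one item to each zone, according to a uniform leaf ranking. The new item in zone $z$ goes to the top of that zone if $\xi_t(z)=1$, and to its bottom if $\xi_t(z)=0$. The vectors $\xi_t\in\{0,1\}^k$ are independent of each other and of the leaf rankings. The interleaving at time $t$ uses rank $(z-1)t+1$ or $zt$ for each $z$. Hence this is a $k$-thin chain, and its entropy is $O(n)$.

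## 3. The price of a wrong structure

The idea is that the true code of a typical item confines its rank within any fixed set to about $\sqrt n$ values. This can fail for individual items, since later insertions can stretch a small uncertainty into a large one. We will bound the total amount of stretching.

### 3.1. Concentration of prefix counts

Fix $b\le m$. For $S\subseteq U_b$, let $N_S(x)$ be the number of items of $S$ among the top $x$ items in the ranking of $U_b$.

**Lemma 3.** *If $U_a\subseteq S\subseteq U_b$, then $N_S(x)$ is a function of $V_{a+1},\dots,V_b$. Changing one of these codes changes it by at most $k$.*

*Proof.* The positions of the items of $U_b\setminus U_a$ depend only on $V_{a+1},\dots,V_b$. All other positions are held by $S$. This proves the first claim.

Let $P$ and $P'$ be the sets of the top $x$ items before and after a change in $V_s$. They agree outside $U_s$, so they contain the same number $y$ of items of $U_s$. The set $P\cap U_s$ consists of some $j$ items of $A_s$ and the top $y-j$ items of $U_{s-1}$. The same holds for $P'$ with some $j'$, and we may assume $j\le j'$. Then
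$$|P'\setminus P|=|P\setminus P'|\le j+(j'-j)\le k.\qquad\square$$

We use the bounded differences inequality [McDiarmid, 1989]. If $N$ is a function of $d$ independent variables, each of which changes it by at most $k$, then
$$\mathbb E\,e^{\lambda(N-\mathbb EN)}\le e^{\lambda^2k^2d/8}\qquad\text{for all real }\lambda.\tag{3}$$

### 3.2. The entropy of a relative rank

**Lemma 4.** *Let $0\le a<b\le m$. There are numbers $e_i\ge0$, for $i\in U_b\setminus U_a$, with $\sum_ie_i\le k(b-a)$ and the following property. For $a<t\le b$, $i\in A_t$ and any fixed set $S$ with $U_a\cup\{i\}\subseteq S\subseteq U_b$,*
$$H(R_i(S)\mid V_t)\le\tfrac12\log(b-a)+3e_i+O(1).$$

*Proof.* Let $\ell=k\lceil\sqrt{b-a}\,\rceil$. Cut the positions $[kb]$ into consecutive cells of length $\ell$, the last possibly shorter. Cell $c$ has length $|c|$ and ends at $x_c$. In the ranking of $U_b$, let $C_i$ be the cell that contains $i$, and let $\rho_t(c)$ be the expected fraction of cell $c$ held by $U_t$. For $i\in A_t$ define
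$$e_i=\mathbb E\log\frac1{\rho_t(C_i)}.$$

*Step 1: the sum of the $e_i$.* We have $\sum_{i\in A_t}\Pr(C_i=c)=|c|\,(\rho_t(c)-\rho_{t-1}(c))$. Since $\log(1/u)$ is decreasing,
$$\sum_ie_i\le\sum_c|c|\int_{\rho_a(c)}^1\log\frac1u\,du\le\sum_c|c|\,(1-\rho_a(c))=k(b-a).$$

*Step 2: fluctuations at a random cell.* Fix $t$ and $i\in A_t$. Write $C=C_i$ and $\kappa=H(C\mid V_t)$. For $U_a\subseteq T\subseteq U_b$, put
$$\mu_T(c)=\mathbb EN_T(x_c),\qquad\Delta_T(c)=|N_T(x_c)-\mu_T(c)|/\ell.$$
Conditioning on $V_t$ moves the mean of $N_T(x_c)$ by at most $k$. Lemma 3 and (3) therefore give
$$\mathbb E[e^{2\Delta_T(c)}\mid V_t]\le2e^{5/2}<e^4.$$
If $p(\cdot\mid V_t)$ is the conditional law of $C$, then
$$2\Delta_T(C)+\log p(C\mid V_t)\le\log\sum_cp(c\mid V_t)\,e^{2\Delta_T(c)}.$$
Taking expectations and applying Jensen's inequality, we obtain
$$\mathbb E\Delta_T(C)\le\kappa/2+2.\tag{4}$$

*Step 3: the entropy of the cell.* Write $\mu=\mu_{U_t}$, with $\mu(0)=0$, and define
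$$Q(c,v)=\rho_t(c)\,e^{-|\mu(c)-v|/\ell}.$$
For every cell except possibly the last, $\mu(c)-\mu(c-1)=\ell\rho_t(c)\le\ell$. Hence
$$\sum_cQ(c,v)\le1+\frac e\ell\int_{\mathbb R}e^{-|z-v|/\ell}\,dz=1+2e.$$
Also $|v_i-N_{U_t}(x_C)|\le\ell$. By Gibbs' inequality and (4),
$$\kappa\le\mathbb E\log\frac{1+2e}{Q(C,v_i)}\le e_i+\mathbb E\Delta_{U_t}(C)+O(1)\le e_i+\frac\kappa2+O(1).$$
Thus $\kappa\le2e_i+O(1)$.

*Step 4: the entropy of the rank.* Let $Z=R_i(S)-\lfloor\mu_S(C)\rfloor$. Since $|R_i(S)-N_S(x_C)|\le\ell$, inequality (4) gives $\mathbb E|Z|/\ell\le\kappa/2+O(1)$. Gibbs' inequality with the weights $e^{-|z|/\ell}$ gives $H(Z)\le\log(2\ell+1)+\mathbb E|Z|/\ell$. Therefore
$$H(R_i(S)\mid V_t)\le\kappa+H(Z)\le\log\ell+\tfrac32\kappa+O(1)\le\log\ell+3e_i+O(1).\qquad\square$$

### 3.3. Correct leaf sets

**Theorem 5.** *Fix $k$, and let $1\le D\le m$ be an integer. Over all $k$-thin chains $h$, and all orders $\pi$ of their leaf sets with $\max_t|\pi(t)-t|\le D$,*
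$$\sup_{h,\pi}\mathcal L(h,\pi)=\frac n2\log D+O(n).$$
*In particular, the worst-case loss over all orders is $\frac12n\log n+O(n)$.*

*Proof.* Cut $[m]$ into at most $2m/D$ intervals of the form $(u,u+D]\cap[m]$. For one such interval put $a=\max(0,u-2D)$ and $b=\min(m,u+3D)$. The displacement bound gives $U_a\subseteq S_t^\pi\subseteq U_b$ for every $t$ in the interval, and $b-a\le5D$. Applying Lemma 4 to each interval,
$$\sum_t\big(H(W_t^\pi)-H(V_t)\big)\le\sum_t\sum_{i\in A_t}H(R_i(S_t^\pi)\mid V_t)\le\frac n2\log(5D)+3\cdot\frac{2m}D\cdot5kD+O(n).$$
The upper bound follows from (1). The next example proves the lower bound. $\square$

**Example 6** (Zones, continued). Let all the $\xi_t(z)$ be independent fair bits. Cut $[m]$ into intervals of length $D$, the last possibly shorter, and let $\pi$ reverse each interval. For $t$ in the interval $(a,b]$, the item of $A_t$ in zone $z$ has rank
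$$(z-1)\pi(t)+1+a(1-\xi_t(z))+\sum_{s=t+1}^b\xi_s(z)\tag{5}$$
in $S_t^\pi$. The $k$ sums are independent binomials, each with largest probability at most $(b-t+1)^{-1/2}$. So $H(W_t^\pi)\ge\frac k2\log(b-t+1)$.

An interval of length $d\le D$ thus contributes at least $\frac k2\log d!\ge\frac k2(d\log D-2D)$. Since $H(h)=O(n)$, the loss is at least $\frac n2\log D-O(n)$.

### 3.4. Random orders

Several lower bounds below use chains whose codes have low entropy but look uniform at a coarse scale. For $i\in A_t$, put $X_i=v_i/(kt)$. Given an integer $M$, call $\lceil MX_i\rceil\in[M]$ the *bin* of $i$.

**Definition 7** (Regular chains). A chain is *$M$-regular* if the following hold, with constants independent of $n$ and $t$.

- **(R1)** For all $t$, all $i\in A_t$ and all $x\in\{0,\dots,kt\}$, we have $\Pr(v_i\le x)=x/(kt)+O(1/M)$.
- **(R2)** For $t\ge m/\log n$, the vector of bins of $A_t$ takes each value in $[M]^k$ with probability $\Theta(M^{-k})$.

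Suppose that $M\le\sqrt n$, that the leaf rankings are uniform, and that the multiset of bins of each interleaving has the same law as for a uniform interleaving. Then the chain is $M$-regular. Indeed, (R1) holds with no error at the ends of bins, and it extends to the other points by monotonicity. For (R2), each bin contains $(1+o(1))kt/M\to\infty$ positions.

**Lemma 8.** *Fix $k$ and $\gamma>0$, and let $n^\gamma\le M\le\sqrt n$. If $h$ is $M$-regular and $\pi$ is a uniformly random order, then*
$$\mathbb E_\pi\sum_tH(W_t^\pi)\ge n\log(M\sqrt n)-O(n\log\log n).$$

The proof is in Appendix A.1. Roughly, a random order preserves the bin of each item and adds noise of size $\sqrt n$ to its rank.

To make the entropy small we use Carathéodory's theorem in the following form. Given a distribution on a finite set and $d$ real functions, some distribution supported on at most $d+1$ points gives these functions the same expectations.

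### 3.5. Wrong leaf sets and other hierarchies

**Proposition 9.** *Fix $k$. On a $k$-thin chain, every chain structure with leaf sets of size at most $k$ has loss at most*
$$\Big(1-\frac1{2k}\Big)n\log n+O(n).$$
*Some $k$-thin chain and some fitted $1$-thin structure attain this bound up to $O(n\log\log n)$.*

*Proof.* Let $w_i$ be the rank of $i$ at the time when the fitted structure inserts it. By (1), the loss is at most $\sum_iH(w_i)-\sum_tH(V_t)+O(n)$. Choose one item $i_t$ from each true leaf set. Lemma 4 with $a=0$ and $b=m$ gives
$$\sum_{i\in A_t}H(w_i)-H(V_t)\le(k-1)\log n+H(w_{i_t}\mid V_t)\le(k-\tfrac12)\log n+3e_{i_t}+O(1).$$
Summing over $t$ proves the upper bound.

For the lower bound, let $M=\lfloor\sqrt m\rfloor$. Carathéodory's theorem gives an $M$-regular $1$-thin chain on $m$ items whose codes each take at most $M+1$ values. Its entropy is at most $\frac m2\log m+O(m)$. By Lemma 8, some order $\pi$ has
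$$\sum_tH(W_t^\pi)\ge m\log m-O(m\log\log m).$$

Replace each item by $k$ adjacent copies in a fixed relative order. The result is a $k$-thin chain with the same entropy. Fit the $1$-thin structure that follows $\pi$ and inserts the copies of each item consecutively, from the top down. Copy $z$ of item $t$ has code $k(W_t^\pi-1)+z$. By (1), the loss is at least $(k-\frac12)m\log m-O(n\log\log n)$. $\square$

The next example shows that correct leaf sets give no protection to leading order when the true hierarchy is not a chain.

**Example 10** (A balanced hierarchy). Let $n=2^d$ and name the items $0,\dots,n-1$. The nodes at depth $l$ are the residue classes modulo $2^l$. At each internal node, a fair coin decides which child is ranked entirely above the other. This model has singleton leaves and entropy $(n-1)\log2$.

Fit the chain that inserts $0,1,2,\dots$ in turn. Item $T\ge1$ has code $1+\sum_{l=1}^d\xi_lc_l$. Here the $\xi_l$ are independent fair bits, and $c_l$ counts the earlier items in the sibling class of $T$ at depth $l$, so $|c_l-T2^{-l}|\le1$.

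Let $j=\lfloor\log_2T\rfloor$. The $2^j$ numbers $T\sum_{l\le j}\xi_l2^{-l}$ are at least $1$ apart. Hence no value of the code has probability above $(2j+1)2^{-j}$. Summing the entropies over $T$, the loss is at least $n\log n-O(n\log\log n)$.

## 4. Order discovery I: exact marginals

### 4.1. The tripletwise objective

Huang and Guestrin score a split by adding the mutual informations
$$I_{i;j,l}=I\big(\sigma(i)\,;\,\mathbf 1\{\sigma(j)<\sigma(l)\}\big)$$
over all triplets with $i$ on one side and $j,l$ on the other. They learn a thin chain by repeatedly removing a $k$-set of minimum score. This score can carry no information about the order.

**Example 11** (Zones, continued). Let $k$ be even, and let each $\xi_t$ be uniform among the vectors with exactly $k/2$ ones. Take $j$ and $l$ outside the leaf set of $i$. Condition on all interleavings and on the leaf ranking of the set containing $i$. This fixes the rank of $i$ in every union of leaf sets that contains it.

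The conditional probability that $j$ precedes $l$ is $1/2$. If $j$ and $l$ share a leaf set, this holds by symmetry. Otherwise their zones are independent and uniform. When the zones differ, symmetry applies again. When they agree, the later item comes first in exactly half of the zones.

So every leaf set has score zero at every stage, even if the mutual informations are recomputed on the remaining items. Exact minimization can therefore return any order, depending on how ties are broken.

For the reversed order, (5) shows that the interleaving of $A_t$ is a translate of $\sum_{s>t}\xi_s$. This is a random walk with bounded steps in $k-1$ dimensions. By the local limit theorem, its largest probability is $O((m-t+1)^{-(k-1)/2})$. The reversed order thus loses at least $\frac12(1-\frac1k)n\log n-O(n)$.

### 4.2. Arbitrary functions of the marginals

One might hope that a better score would extract the order from the same marginals. The next result rules this out.

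**Theorem 12.** *Fix $1\le r<k$, and let $\beta=\min\{\frac12,1-\frac rk\}$.*

1. *There is a $k$-thin chain $h$ with exactly uniform $r$th-order marginals such that, for a uniformly random order $\pi$,*
$$\mathbb E_\pi\mathcal L(h,\pi)\ge\beta\,n\log n-O(n\log\log n).$$
2. *Every $k$-thin chain $h$ with uniform $r$th-order marginals satisfies $\mathcal L(h,\pi)\le\beta\,n\log n+O(n)$ for every order $\pi$.*

*Proof.* *Part 1.* Let $M=\lfloor n^{\min\{1/2,\,r/k\}}\rfloor$, and take all leaf rankings to be uniform. For each $t$, choose the law of the interleaving $T\subseteq[kt]$ to agree with that of a uniform $k$-set in two respects:

- the probability that $Y\subseteq T$, for each set $Y$ of at most $r$ positions;
- the law of the multiset of bins.

These are $O(n^r+M^k)=O(n^r)$ expectations. By Carathéodory's theorem we may take a law with support size $O(n^r)$. The resulting chain is $M$-regular, and $H(h)\le\frac rkn\log n+O(n)$. By (1) and Lemma 8,
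$$\mathbb E_\pi\mathcal L(h,\pi)\ge\Big(\min\Big\{\frac12,\frac rk\Big\}+\frac12-\frac rk\Big)n\log n-O(n\log\log n).$$
The coefficient equals $\beta$.

We next show by induction on $t$ that any tuple of at most $r$ distinct items has uniformly distributed ranks in $U_t$. Prescribe distinct ranks for such a tuple. Let $Y$ be the ranks prescribed for items of $A_t$, and let $Z$ be those prescribed for items of $U_{t-1}$. The interleaving must satisfy $Y\subseteq T$ and $Z\cap T=\emptyset$. By inclusion–exclusion, this has the same probability as for a uniform $k$-set.

Given any such $T$, the items of $A_t$ receive their ranks with probability $(k-|Y|)!/k!$. Independently, the other items must have certain distinct ranks in $U_{t-1}$. By induction, this has the same probability as under the uniform distribution, whatever $T$ is. So the total probability equals its uniform value.

*Part 2.* By Theorem 5 and (2), it suffices to prove $H(h)\ge\frac rkn\log n-O(n)$. We claim that, for $t\ge2$, uniform $r$th-order marginals on $U_t$ imply the same on $U_{t-1}$.

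Inserting $A_t$ applies an independent random increasing map $\tau$ to the old ranks. This acts linearly on signed measures $p$ on $r$-tuples of ranks, and the action is injective. To see this, let $u$ be the lexicographically least tuple with $p(u)\ne0$, and let $y$ be the least possible value of $\tau(u)$. Every $u'>u$ has $\tau(u')>\tau(u)\ge y$. So the image of $p$ gives $y$ the mass $p(u)\Pr(\tau(u)=y)\ne0$.

All $r$-tuples of distinct items of $U_{t-1}$ have the same law of ranks after the insertion. By injectivity, they have the same law before it. The average of these laws over all tuples is always uniform, which proves the claim.

By downward induction, any $r$ items of $A_t$ have uniform ranks in $U_t$. Hence $H(V_t)\ge r\log t$, and
$$H(h)\ge r\log m!=\frac rkn\log n-O(n).\qquad\square$$

**Corollary 13.** *Fix $1\le r<k$. Consider any procedure, possibly randomized, that receives only the leaf sets and the exact $r$th-order marginals of a $k$-thin chain, and returns an order. Its worst-case expected loss is at least $(\beta-o(1))n\log n$. For $r\le k/2$, the minimax loss is $(\frac12+o(1))n\log n$, and every fixed order attains it.*

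*Proof.* Take the chain of Theorem 12(1) and permute the roles of its leaf sets uniformly at random. The input to the procedure does not change. Relative to the true order, its output is therefore a uniformly random order. The upper bound is Theorem 5. $\square$

The quantities $I_{i;j,l}$ of the full ranking are functions of its third-order marginals. For $k\ge6$, no rule based on them improves on a blind choice in the worst case, to leading order. Corollary 13 does not cover procedures that also compute marginals of relative rankings within large subsets. For that setting we have only Example 11, which treats the specific score of Huang and Guestrin.

## 5. Order discovery II: approximate marginals

Huang and Guestrin (Section 6.2) state that $k$th-order marginals are sufficient statistics for a $k$-thin chain. Theorem 12 shows that order $k-1$ cannot even separate the uniform distribution from a chain at divergence $\Omega(n\log n)$ from it. It is natural to turn to marginals of order $k$ or higher. We show that, already for $k=1$, this remedy fails at every fixed inverse polynomial accuracy.

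**Theorem 14.** *For all positive integers $r$ and $C$ there is $c>0$ such that, for all large $n$, some $1$-thin chain $h$ has the following properties.*

1. *Each $r$th-order marginal of $h$ is within $n^{-C}$ of uniform in total variation.*
2. *For a uniformly random order $\pi$, $\ \mathbb E_\pi\mathcal L(h,\pi)\ge c\,n\log n$.*

The proof is in Appendix A.2. It gives the insertion distributions oscillating densities. Their frequencies are chosen so that insertions close together in time cannot cancel each other's oscillations.

**Corollary 15.** *Fix $r$ and $C$. A procedure that chooses the order of a $1$-thin chain from its $r$th-order marginals, each supplied with adversarial error at most $n^{-C}$ in total variation, has worst-case expected loss $\Omega(n\log n)$.*

*Proof.* Relabel the chain of Theorem 14 uniformly at random, and supply the uniform marginals. $\square$

## 6. Related work

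### 6.1. Insertion models

Thin chains and the tripletwise score are due to Huang and Guestrin [2010]. Their recovery guarantee concerns a single split under a strong connectivity assumption, which we do not make. The $1$-thin chains are the repeated insertion models of Doignon, Pekeč and Regenwetter [2004]. Meek and Meilă [2014] study structure search for a parametric family of hierarchical models. Pérez [2026] places insertion and riffle models within a framework of graphical models on relative ranks. We know of no earlier nontrivial worst-case bound on the loss of a wrong order. Formula (1) is the usual entropy expression for projection onto a factored model, as in Chow and Liu [1968].

### 6.2. Permutations with uniform marginals

The closest construction is that of Finucane, Peled and Yaari [2012]. They combine designs recursively, along balanced splits, to obtain $r$-wise uniform permutations. The induction in Theorem 12(1) is their observation applied to a chain. Kuperberg, Lovett and Peled [2011] obtain much smaller $r$-wise uniform families, with no independence structure required. Reducing a support while keeping prescribed expectations is a standard device; see Koller and Megiddo [1994]. What is new here is the loss of these chains under other orders, together with the matching upper bounds.

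### 6.3. Limits of low-order statistics

Liu and Moitra [2018] and Mao and Wu [2020] prove lower bounds for local queries to mixtures of rankings. There the difficulty grows with the number of components, whereas our examples are single chains. Hiding structure in an oscillating density is familiar from statistical query lower bounds, such as those of Diakonikolas, Kane and Stewart [2017]. Our choice of frequencies is modeled on Riesz products. Inequality (4) is a form of the selection bias bound of Russo and Zou [2016].

## 7. Conclusions

For a $k$-thin chain with fixed $k$, the correct leaf sets limit the loss to half of $\log n!$, to leading order. Exact marginals of order at most $k/2$ do not improve this worst case. Two questions remain open.

- What is the minimax loss from exact $r$th-order marginals when $r>k/2$? For $r<k$, Theorem 12 settles only the case where these marginals are uniform.
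- What is the best constant in Theorem 14? Our proof gives one that decays exponentially in $r+C$.

## Appendix A. Remaining proofs

### A.1. Proof of Lemma 8

Put $\Lambda=\log n$, $\delta=1/\Lambda$ and $\eta=\Lambda^2/M$. Note that $\eta=o(\delta)$ and $\eta n\ge\Lambda^2\sqrt n$.

*Step 1: codes predict final positions.* Let $G$ be the event that
$$|\sigma(i)/n-X_i|\le\eta\qquad\text{for all }t\ge\delta m\text{ and all }i\in A_t.$$
We claim that $G$ fails with negligible probability. Take $b=m$ and write $N_t=N_{U_t}(x)$. Then
$$N_{t-1}=N_t-|\{i\in A_t:v_i\le N_t\}|,$$
and $N_t$ is independent of $V_t$. By (R1), $\mathbb EN_{t-1}=(1-1/t)\,\mathbb EN_t+O(1/M)$. Since $N_m=x$, we get $\mathbb EN_t=xt/m+O(n/M)$.

By (3) and a union bound, with all but negligible probability, $|N_t-\mathbb EN_t|\le\Lambda^{2/3}\sqrt n$ for all $t$ and $x$. Substitute $x=\sigma(i)$, for which $N_t=v_i$, and divide by $kt\ge\delta n$. The resulting error is $O(\Lambda^{5/3}/M)\le\eta$, which proves the claim.

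*Step 2: reduction to collisions.* Generate $\pi$ by sorting independent uniform labels $\lambda_s\in[0,1]$. Fix $t\in[\delta m,(1-\delta)m]$, and condition on $\lambda_t=\lambda\in[\delta,1-\delta]$. The variables $\zeta_s=\mathbf 1\{\lambda_s<\lambda\}$, for $s\ne t$, are independent Bernoulli$(\lambda)$. The code of $A_t$ is
$$W(\sigma)=a_t(\sigma)+\sum_{s\ne t}\zeta_s\,a_s(\sigma),\qquad a_s(\sigma)=\big(|\{j\in A_s:\sigma(j)\le\sigma(i)\}|\big)_{i\in A_t}.$$

Let $E$ be the event that the numbers $0$, $1$ and $X_i$, for $i\in A_t$, are pairwise at least $\delta$ apart. It depends only on $V_t$, and (R2) gives $\Pr(E)=1-O(\delta)$. Draw $\sigma$ and $\sigma'$ independently from $h$ conditioned on $E$, and use the same $\zeta$ for both. We will show that
$$\Pr\big(W(\sigma)=W(\sigma')\big)\le\Lambda^{O(1)}(M\sqrt n)^{-k}.\tag{6}$$
The pairs for which either draw violates $G$ contribute a negligible amount, and we discard them.

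*Step 3: distant codes.* Suppose that $|X_i-X_i'|>3\eta$ for some $i\in A_t$. Then $|\sigma(i)-\sigma'(i)|\ge\eta n$. Over the randomness of $\zeta$, coordinate $i$ of $W(\sigma)-W(\sigma')$ is a sum of $m$ independent bounded terms. Its mean is $\lambda(\sigma(i)-\sigma'(i))+O(1)$, which has absolute value at least $\Lambda\sqrt n-O(1)$. By (3), a collision has negligible probability.

*Step 4: close codes.* By (R2), the event that $|X_i-X'_i|\le3\eta$ for all $i\in A_t$ has probability $O(\eta^k)$. Fix codes $V_t,V'_t$ in this event. They rank $A_t$ in the same order, say $i_1,\dots,i_k$. The points $X_{i_1},\dots,X_{i_k}$ cut $[0,1]$ into $k+1$ intervals. Let $J_0,\dots,J_k$ be their middle thirds.

Designate one item $j_s$ in each $A_s$ with $s>t$. Say that $s$ has *type* $z\in[k]$ if

- $X_{j_s}\in J_{z-1}$ and $X'_{j_s}\in J_z$, and
- $X_j,X'_j\in J_k$ for all other $j\in A_s$.

Types are independent across $s$, and by (R2) each type has probability $\Omega(\delta^{2k})$. There are at least $\delta m$ values of $s$. By Chernoff's bound, with all but negligible probability, each type occurs at least $n/\Lambda^{2k+2}$ times.

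If $s$ has type $z$, then $G$ and the inequality $\delta/3>5\eta$ show that $a_s(\sigma)-a_s(\sigma')$ is the unit vector in coordinate $i_z$. Now fix $\sigma$, $\sigma'$, and the $\zeta_s$ for all $s$ without a type. The coordinates of $W(\sigma)-W(\sigma')$ become independent shifted binomials, each with variance at least $n/\Lambda^{O(1)}$. They all vanish with probability at most $\Lambda^{O(1)}n^{-k/2}$. Multiplying by $O(\eta^k)$ proves (6).

*Step 5: entropy.* For fixed $\zeta$,
$$H(W)\ge\Pr(E)\,H(W\mid E\text{ holds})\ge-\Pr(E)\log\Pr\big(W(\sigma)=W(\sigma')\mid\zeta\big).$$
By Jensen's inequality and (6), the average over $\zeta$ is at least $k\log(M\sqrt n)-O(\log\Lambda)$. The excluded pairs $(t,\lambda)$ form a fraction $O(\delta)$ of all pairs and contribute nonnegative entropy. Omitting them lowers the total bound by $O(\delta n\log n)=O(n)$. $\square$

### A.2. Proof of Theorem 14

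Here $k=1$, so item $t$ has code $V_t\in[t]$. Write $\mathrm e(z)=\exp(2\pi\mathrm iz)$, and let $\|z\|$ be the distance from $z$ to the nearest integer. Set
$$d=C+r+2,\qquad q=\lfloor n^{10^{-d-1}}\rfloor,\qquad T_j=q^{10^j}\quad(1\le j\le d),$$
so that $T_d\le n^{1/10}$. Call a time $t$ *active* if $n/3<t\le2n/3$. A *cluster* of length $j\le d$ is a sequence of active times $t_1<\dots<t_j$ with $t_{l+1}-t_l\le T_l$ for all $l<j$.

*Step 1: frequencies.* For each active $t$ we choose a multiple $\theta_t$ of $1/n$ in $[\frac1{4q},\frac1{2q}]$. We require that, for every cluster and all integers $0<|a_l|<q$,
$$\|a_1\theta_{t_1}+\dots+a_j\theta_{t_j}\|\ge T_j^{-1/3}.\tag{7}$$
Make the choices in increasing order of $t$. At most $(2q)^jT_1\cdots T_{j-1}$ conditions come from clusters of length $j$ that end at $t$. As $\theta_t$ varies, $a_j\theta_t$ ranges over an interval of length less than $1/4$. So each condition excludes $O(nT_j^{-1/3})$ candidates. In all, $O(n/q^2)$ of the $\Theta(n/q)$ candidates are excluded, and a valid choice exists.

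*Step 2: the chain.* We use the Fejér kernel
$$F(z)=\sum_{|a|<q}\Big(1-\frac{|a|}q\Big)\mathrm e(az)=\frac{\sin^2(\pi qz)}{q\sin^2(\pi z)}\in[0,q]$$
and the window
$$b(v)=\Pr\Big[\mathrm{Bin}\big(q,\cos^2(\pi(v/n-0.15))\big)\ge q\cos^2(0.075\pi)\Big].$$
The window takes values in $[0,1]$. It is a combination of the characters $\mathrm e(lv/n)$ with $|l|\le q$, with coefficients of modulus at most $1$. By Hoeffding's inequality, $1-b$ is negligible on $[0.1n,0.2n]$, and $b$ is negligible on $[n]\setminus[0.05n,0.25n]$.

Put $u_t(v)=b(v)(F(\theta_tv)-1)$ for active $t$, and $u_t=0$ otherwise. Then $-1\le u_t\le q$. Let $h$ be the chain in which $V_t$ has law proportional to $1+u_t$ on $[t]$.

For active $t$, the function $u_t$ is a sum of $O(q^2)$ characters with coefficients of modulus at most $1$. Their frequencies are $a\theta_t+l/n$, with $0<|a|<q$ and $|l|\le q$. Each frequency is at distance at least $1/(8q)$ from the integers. Summing geometric series gives
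$$\Big|\sum_{v\in I}u_t(v)\Big|=O(q^3)\qquad\text{for every interval }I.\tag{8}$$

The frequencies are multiples of $1/n$, so the sum of $u_t$ over $[n]$ is zero. Since $b$ is negligible on $(t,n]$, the sum over $[t]$ is negligible. Thus the density of $h$ with respect to the uniform distribution is $\prod_t(1+u_t(V_t))$, up to a constant factor that is negligibly far from $1$.

*Step 3: the loss.* By (8), $h$ is $\lfloor\sqrt n\rfloor$-regular. For active $t$, let
$$Z_t=\{v\in[t]:\|\theta_tv\|\le1/(2q)\}.$$
This set has $O(n/q)$ points, of which $\Omega(n/q)$ lie in $[0.1n,0.2n]$. At those points $1+u_t(v)\ge b(v)F(\theta_tv)=\Omega(q)$. So $\Pr(V_t\in Z_t)=\Omega(1)$, which gives $H(V_t)\le\log n-\Omega(\log q)$.

It follows that $H(h)\le n\log n-\Omega(n\log q)$. Since $\log q=\Omega(\log n)$, property 2 follows from (1) and Lemma 8.

*Step 4: expansion by the first cluster.* From now on, expectations are under the uniform distribution. Expand $\prod_t(1+u_t)-1$ as a sum over nonempty sets of active times. Group these sets by their longest initial segment $P=(t_1,\dots,t_j)$ that is a cluster. This gives
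$$\prod_t(1+u_t)-1=\sum_Pu_P\prod_{t>s(P)}(1+u_t),\qquad u_P=\prod_{t\in P}u_t(V_t),\tag{9}$$
where $s(P)=t_j+T_j$ if $j<d$, and $s(P)=t_d$ if $j=d$.

Fix a set $K$ of $r$ items. Let $Y_s$ list the ranks of the items of $K\cap[s]$ within $[s]$. For a function $f$ of $V_1,\dots,V_s$, define
$$|f|_s=\mathbb E\big|\mathbb E[f\mid Y_s]\big|.$$
For property 1, it suffices to show that $|\cdot|_n$ of (9) is $o(n^{-C})$.

The vector $Y_t$ is a function of $Y_{t-1}$ and $V_t$, and $V_t$ is independent of the earlier codes. Hence, for a function $f$ of the earlier codes and any function $g$,
$$|f\,g(V_t)|_t\le|f|_{t-1}\cdot\max_y\sum_{y'}\Big|\frac1t\sum_{v:\,y\to y'}g(v)\Big|,\tag{10}$$
where the inner sum is over the values $v$ that take $Y_{t-1}=y$ to $Y_t=y'$. The last factor in (10) is

- equal to $1$ for $g=1$, and negligibly far from $1$ for $g=1+u_t$;
- at most $q$ for $g=u_t$;
- $O(q^3/n)$ for $g=u_t$ and $t\notin K$, by (8), because the inner sums then run over at most $r+1$ intervals.

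In particular, the term of $P$ in (9) contributes at most $2|u_P|_{s(P)}$.

*Step 5: clusters of length $d$.* There are at most $nT_1\cdots T_{d-1}\le nT_d$ such clusters. Each contains at least $d-r$ times outside $K$. By (10), each contributes $O(q^{3d}n^{r-d})$. Since $q^{3d}\le T_d\le n^{1/10}$, their total is
$$O(n^{1.2+r-d})=o(n^{-C}).$$

*Step 6: clusters of length $j<d$.* There are polynomially many such clusters, so it suffices to show that each $|u_P|_s$ is negligible, where $s=s(P)$.

Consider the uniform ranking of $[s]$. Form $T_j-r$ disjoint pairs, each with an *early* item from $[1,n/3]\setminus K$ and a *late* item from $(t_j,s]\setminus K$. Condition on the positions of all unpaired items, and on the unordered pair of positions held by each pair. This determines $Y_s$ and the positions of the items of $P$. The orientations of the pairs remain independent fair bits.

The rank of $t\in P$ in $[s]$ differs from $V_t$ by at most $s-t\le2T_j=o(n)$. If one of these ranks lies outside $[0.04n,0.26n]$, then $b(V_t)$ is negligible, and so is $u_P$. Assume that they all lie inside this interval.

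Call a pair *wide* if one of its positions is less than $0.04n$ and the other is greater than $0.26n$. Before any conditioning, reveal the pairs one at a time. Since $n/3\le s\le n$ and $T_j=o(n)$, each pair is wide with conditional probability $\Omega(1)$. So, with all but negligible probability, $\Omega(T_j)$ pairs are wide. The exceptional event contributes negligibly, as $|u_P|\le q^d$.

Condition also on the orientations of the pairs that are not wide. Let $B$ be the number of wide pairs in which the early item comes first. It is binomial with parameter $1/2$. For $t\in P$, the code $V_t$ counts the early items above $t$ and ignores the late ones. So $V_t=y_t+B$ for all $t\in P$ simultaneously, with constants $y_t$.

It follows that $u_P$ is a sum of $O(q^{2j})$ terms $\mathrm e(\alpha B)$ with coefficients of modulus at most $1$. By (7), each frequency satisfies
$$\|\alpha\|\ge T_j^{-1/3}-jq/n\ge\tfrac12T_j^{-1/3}.$$
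Therefore
$$|\mathbb E\,\mathrm e(\alpha B)|\le|\cos\pi\alpha|^{\Omega(T_j)}\le\exp\big(-\Omega(T_j^{1/3})\big),$$
which is negligible. Averaging over the conditioning shows that $|u_P|_s$ is negligible. This proves property 1. $\square$
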